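# How Many Balls Does the Urn Need? Optimal Bounds for an Adaptive Process for Collective Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take an urn with $N$ balls labeled by $d$ alternatives. In each round, a random voter compares two random balls and the loser takes the winner's label. With a small probability $r$, a ball is relabeled at random instead. Brandl and Brandt showed that, for small $r$ and large enough $N$, the urn distribution is within $\delta$ of a maximal lottery in all but a $\tau$ fraction of the rounds. They bound $N$ only when there is a Condorcet winner. We prove that
$$N=O\!\left(\frac{d\,(d+\log(1/\tau))}{r\delta^2}\right)$$
balls suffice for every preference profile. For small $\delta$ and $r/\delta$, this is optimal in the worst case up to an absolute constant. We also bound the number of rounds and identify the maximal lottery that is selected. In the absence of a Condorcet winner, the urn concentrates at this lottery as $N\to\infty$ and $r\to0$ if and only if $Nr\to\infty$.

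## 1 Introduction

Majority preferences can be cyclic, so that every alternative is defeated by another one. Randomization offers a way out. A *maximal lottery* (Fishburn, 1984) is a lottery against which no alternative has a positive expected majority margin, and such a lottery always exists.

Brandl and Brandt (2024) showed that maximal lotteries can be implemented without collecting any rankings. An urn holds $N$ balls, each labeled with one of $d$ alternatives. A random voter compares two balls, her preferred label becomes the collective decision, and both balls go back into the urn with that label. With probability $r$, the *mutation rate*, a random ball receives a random label instead.

Their main theorem says the following. Given $\delta,\tau>0$ and a small enough $r$, there are a maximal lottery and a number $N_0$ such that every urn with $N\ge N_0$ balls is within $\delta$ of that lottery in at least a $1-\tau$ fraction of the rounds. In round $n$, this event has probability at least $1-\tau-e^{-\lfloor Cn\rfloor}$ for some $C>0$. The theorem specifies neither $N_0$ nor $C$, and the lottery may depend on $r$. The authors list the possibly large urn among the drawbacks of the process and bound its size when there is a Condorcet winner.

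### 1.1 Urn Size, Mutation Rate, and Selection

We give a quantitative version of this theorem for all profiles, together with converses.

- *Urn size.* The order $d(d+\log(1/\tau))/(r\delta^2)$ is sufficient for every profile (Theorem 1). It is also necessary in the worst case, in all four parameters simultaneously (Theorem 2).
- *Number of rounds.* The guarantee holds in every round after about $dN/r$ rounds, up to a logarithmic factor.
- *Selection.* One explicitly described maximal lottery works for all small $r$.
- *Mutation rate.* Without a Condorcet winner, $Nr\to\infty$ is the exact condition for concentration at this lottery (Theorem 3).

### 1.2 Implications Beyond Collective Decision-Making

The urn is also a model of a finite population whose types interact in a symmetric zero-sum game. Fluctuations in such models are usually estimated by linearizing around the rest point. Here, linearization suggests a population size that is linear in $d$. Theorem 2 shows that this prediction is wrong. A resonance can transfer noise from many rare types into a single oscillation of the common types, and then the required population size is quadratic in $d$.

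Section 2 fixes the model and Section 3 states the results. Section 4 constructs the profiles behind the lower bound, and Section 5 discusses related work. The proofs are in the Appendix.

## 2 The Model

There are $d\ge2$ alternatives $[d]=\{1,\dots,d\}$, and $\Delta$ is the simplex of lotteries over them. We write $|x|$ for the $L^1$-norm, $\|x\|$ for the Euclidean norm, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. The product $x\cdot y=\sum_i x_iy_i$ involves no complex conjugation.

### 2.1 Maximal Lotteries

For a preference profile $R$, let $A_{ij}$ be the fraction of voters who prefer $i$ to $j$ minus the fraction who prefer $j$ to $i$. The set of maximal lotteries is $\mathit{ML}(R)=\{p\in\Delta: Ap\le0\}$. Alternative $i$ is a *Condorcet winner* if $A_{ij}>0$ for all $j\ne i$.

By a theorem of Tucker (1956), every real skew-symmetric matrix $A$ admits $p\in\Delta$ such that $Ap\le 0$ and all coordinates of $p-Ap$ are positive. We define the *central maximal lottery* as
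$$p^*=\operatorname*{arg\,max}_{p\in \mathit{ML}(R)}\ \prod_{i\in[d]}(p-Ap)_i .$$
It is unique because $I-A$ is invertible and the logarithm is strictly concave. If $p^*=e_i$, then positivity of the product makes $i$ a Condorcet winner.

### 2.2 The Urn Process

Throughout, $0<r\le\frac12$. The urn process $X(n)$ is the Markov chain on $\Delta^{(N)}=\{p\in\Delta:Np\in\mathbb N_0^d\}$ with
$$P\Big(p,\,p+\frac{e_i-e_j}{N}\Big)=(1-r)\,p_ip_j(1+A_{ij})+\frac rd\,p_j\qquad(i\ne j).\tag{1}$$
It stays at $p$ with the remaining probability. This is the chain of Brandl and Brandt, with indifferent voters tossing a coin. The definitions make sense for every real skew-symmetric matrix with entries in $[-1,1]$, and we call such matrices *admissible*.

The chain is irreducible and aperiodic. Its stationary distribution is denoted by $\pi=\pi^{(N,r)}$. By the ergodic theorem, the long-run fraction of rounds spent in a set of states almost surely equals its $\pi$-probability.

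The expected step from $p$ is $f(p)/N$, where
$$f_i(p)=2(1-r)p_i(Ap)_i+r\Big(\frac1d-p_i\Big).\tag{2}$$
We use the abbreviations
$$a=\frac{rN}{(1-r)d},\qquad \mu=\frac a{2N}=\frac{r}{2(1-r)d}.$$
The vector field $f$ has a unique zero $p^{(r)}\in\Delta$ (Lemma 1). It is the positive lottery $q$ with
$$(Aq)_i=\mu\Big(d-\frac1{q_i}\Big)\qquad\text{for all } i.\tag{3}$$

## 3 The Results

In words, the first two theorems say:

> *About $d^2/(r\delta^2)$ balls keep the urn within $\delta$ of the central maximal lottery in most rounds, and some profiles need that many.*

**Theorem 1.** *Let $R$ be a profile and $\delta,\tau\in(0,1)$. Suppose that $|p^{(r)}-p^*|\le\delta/2$. This holds for all $r\le\delta/(2K)$, where $K$ depends only on $R$. Let*
$$N\ \ge\ N_0=\frac{512\,d\,\big(22d+\log(1/\tau)\big)}{r\delta^2}.$$
*Then, for every initial state, almost surely*
$$\lim_{n\to\infty}\frac1n\,\#\{k\le n:|X(k)-p^*|\le\delta\}\ge1-\tau .$$
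*Moreover, $\mathbb P(|X(n)-p^*|\le\delta)\ge1-\tau$ for all*
$$n\ \ge\ n_0=\frac{12dN}{r}\log\frac{128\log(11d/r)}{\delta^2}.$$

This contains the main theorem of Brandl and Brandt, with $C=1/n_0$. The distance from $p^{(r)}$ to $p^*$ is a deterministic matter. The probabilistic content is the following inequality, whose constants are absolute.

**Proposition 1.** *Let $A$ be admissible, $N\ge1$, $0<\delta\le2$, and $\theta=d\max_ip^{(r)}_i\in[1,d]$. For every initial state,*
$$\mathbb P\big(|X(n)-p^{(r)}|>\delta\big)\le\exp\Big(22d-\frac{Nr\delta^2}{128\,\theta}\Big)\qquad\text{whenever}\quad n\ge\frac{12\theta N}{r}\log\frac{32\log(11\theta/r)}{\delta^2}.$$
*The same bound holds under $\pi$.*

The proof works directly with the finite chain. We construct a product function on the states that behaves like the exponential of a relative entropy. Skew-symmetry cancels the leading contribution of the voters to its expected change, which lets even a weak mutation term control it.

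The value of $N_0$ cannot be improved by more than a constant factor.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $d\ge9$ and $\tau\in(0,\frac14]$, there is $\delta_0>0$ such that for all $0<\delta\le\delta_0$ and $0<r\le\delta_0\delta$, there are a profile of linear orders and an urn size*
$$N\ge c\,\frac{d\,(d+\log(1/\tau))}{r\delta^2}$$
*for which $|p^{(r)}-p^*|\le\delta/2$, but $\pi(\{p:|p-\bar p|\le\delta\})<1-\tau$ for every $\bar p\in\Delta$.*

This is a worst-case statement, and the profile depends on the parameters. The next result applies to each fixed profile.

**Theorem 3.** *Fix a profile and a sequence of pairs $(N,r)$ with $N\to\infty$ and $r\to0$.*

1. *If $Nr\to\infty$, then $\pi^{(N,r)}$ converges weakly to the point mass at $p^*$.*
2. *If $\pi^{(N,r)}$ converges weakly to the point mass at a non-degenerate maximal lottery, then $Nr\to\infty$.*

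*In particular, if there is no Condorcet winner, the urn concentrates at $p^*$ if and only if $Nr\to\infty$.*

Balancing the two sources of error gives a rate in terms of $N$ alone.

**Corollary 1.** *Let $N\ge8$ and $r=N^{-1/3}$. Almost surely, the long-run average of $|X(n)-p^*|$ is at most $(K+C_0d)N^{-1/3}$, where $C_0$ is an absolute constant.*

*Proof.* Integrating the tail bound of Proposition 1 shows that $|p-p^{(r)}|$ has mean at most $C_0d/\sqrt{Nr}$ under $\pi$. Lemma 2 gives $|p^{(r)}-p^*|\le Kr$. ∎

**Remark 1** (Collective decisions). In state $p$, alternative $i$ wins a comparison with probability $p_i(1+(Ap)_i)$. If $|p-p^*|\le\delta$, then $(Ap)_i\le\delta$ for all $i$. Since $p\cdot Ap=0$, this gives $\sum_ip_i|(Ap)_i|\le2\delta$. The distribution of the winner is therefore within $3\delta$ of $p^*$.

**Remark 2** (Unknown profiles). The constant $K$ must depend on the profile, as two alternatives with a tiny margin show. This dependence disappears when the error is measured by the largest expected margin against the urn. By (3), $\max_i(Ap)_i\le r+|p-p^{(r)}|$. Apply Proposition 1 with $r=\delta=\xi/2$. For every profile, an urn with $N$ of order $d(d+\log(1/\tau))\xi^{-3}$ has margin at most $\xi$ with probability at least $1-\tau$ in each round after $\tilde O(d^2(d+\log(1/\tau))\xi^{-4})$ rounds.

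**Remark 3** (Number of rounds). If $A=0$, then $\theta=1$ and $\mathbb E X(n)-p^{(r)}=(1-r/N)^n(X(0)-p^{(r)})$. So the time scale $N/r$ cannot be improved in general. We do not claim that the dependence of $n_0$ on $d$ is optimal.

## 4 The Case of Resonant Oscillations

We now describe the matrices used for Theorem 2. Fix a positive lottery $q$. Let $D=\operatorname{diag}(\sqrt{q_i})$ and $\Gamma=D^{-2}$. Let $\mathcal T$ be the orthogonal complement of $\sqrt q=D\mathbf 1$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Take $G>0$ and a real skew-symmetric matrix $S$ with $S\sqrt q=0$. With $\varepsilon=a^{-1/2}$ and $b_i=d-1/q_i$, put
$$A=\mu\Big(\frac G\varepsilon D^{-1}SD^{-1}+b\mathbf 1^{\intercal}-\mathbf 1b^{\intercal}\Big).\tag{4}$$
We consider the regime $\varepsilon\to0$, $r/\varepsilon\to0$. Then $A\to0$, so $A$ is eventually admissible. Since $b\cdot q=0$, we have $Aq=\mu b$, and hence $p^{(r)}=q$.

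Appendix C shows that, in the coordinates $z=D^{-1}(p-q)/\varepsilon\in\mathcal T$, the rescaled generator of the chain is approximately
$$\frac G\varepsilon\,Sz\cdot\nabla+\mathcal A,\qquad \mathcal A=\big(GQ(z)-\Pi\Gamma z\big)\cdot\nabla+\nabla^2,\qquad Q_i(z)=\frac{z_i(Sz)_i}{\sqrt{q_i}}.\tag{5}$$
Here $\nabla^2$ is the Laplacian on $\mathcal T$.

The quadratic term $Q$ is essential. Without it, (5) has a Gaussian stationary law. The Lyapunov equation shows that a unit eigenvector $v$ of its covariance has eigenvalue $1/(v\cdot\Gamma v)\le v\cdot\Gamma^{-1}v$. The covariance thus has trace at most $\sum_iq_i=1$. As $|p-q|\le\varepsilon\|z\|$, one would predict that $O(d\log(1/\tau)/(r\delta^2))$ balls suffice.

**The construction.** Let $d\ge9$, $k=\lfloor(d-5)/4\rfloor$, and $m=2k+1$. Partition $[d]$ into classes $I_1,\dots,I_5$ of sizes $m,m,1,1,d-2m-2$. For a small $s>0$, let $q_i=2s$ on $I_1$ and $q_i=2s/5$ on $I_2$. The remaining alternatives, of which there are between three and six, receive equal weight $q_0$.

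Define $w_l\in\mathbb C^m$ by $w_l(j)=m^{-1/2}e^{2\pi\mathrm ilj/m}$ for $l\in[k]$. These vectors and their conjugates form an orthonormal basis of the vectors with coordinate sum zero. Define vectors supported on $I_1\cup I_2$ by
$$u_l=\tfrac12(\sqrt3\,w_l,\ w_l),\qquad v_l=\tfrac12(-w_l,\ \sqrt3\,w_l).$$

Let $\mathcal U\subset\mathcal T$ be the four-dimensional space of vectors that are constant on each class. Choose orthonormal $\mathbf f_1,\mathbf f_2\in\mathcal U$ supported on $I_3\cup I_4\cup I_5$. Let $\mathbf f_3\in\mathcal U$ equal $-1/\sqrt{6m}$ on $I_1$, $\sqrt5/\sqrt{6m}$ on $I_2$, and zero elsewhere. Put
$$h=\big(\sqrt{1-s}\,\mathbf f_1+\sqrt s\,\mathbf f_3+\mathrm i\,\mathbf f_2\big)/\sqrt2 ,$$
and complete $h,\bar h$ to an orthonormal basis $h,\bar h,h',\bar h'$ of the complexification of $\mathcal U$. Define $S$ by
$$Su_l=4\mathrm i\,u_l,\qquad Sv_l=3\mathrm i\,v_l,\qquad Sh=\mathrm i\,h,\qquad Sh'=9\mathrm i\,h',$$
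by the conjugate relations, and by $S=0$ on the orthogonal complement of all these vectors. That complement is spanned by $\sqrt q$ and the space $\mathcal Z$ of vectors supported on $I_5$ with sum zero. The matrix $S$ is real and skew-symmetric. Finally, let $G=\sqrt{32m}/(3s)$.

**The mechanism.** Write $\alpha_l=\bar u_l\cdot z$, $\beta_l=\bar v_l\cdot z$, and $\zeta=\bar h\cdot z$. Because $4=3+1$, part of $Q$ survives averaging over the fast rotation $e^{tS}$. The averaged drift is (Lemma 5)
$$\dot\alpha_l=\frac{4\mathrm i\beta_l\zeta-\alpha_l}s,\qquad\dot\beta_l=\frac{3\mathrm i\alpha_l\bar\zeta-2\beta_l}s,\qquad\dot\zeta=\frac{\mathrm i}s\sum_l\alpha_l\bar\beta_l-\gamma\zeta,\tag{6}$$
where $\gamma=\frac{2-s}{2q_0}+\frac{13}{12}$. We always take $s$ so small that $q_0\ge\frac19$ and $1\le\gamma\le8$.

The $\beta$-modes are damped twice as strongly as the $\alpha$-modes. Noise therefore flows from $\alpha_l$ to $\beta_l$, and each of the $k$ pairs passes a share of it to $\zeta$. This is the principle of a maser driven by two heat baths (Scovil and Schulz-DuBois, 1959). Lemma 6 shows that, as $s\to0$, the law of $|\zeta|^2$ tends to the density proportional to
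$$(1+6x)^{k/18}e^{-\gamma_0x}\quad(x\ge0),\qquad\text{where }\gamma_0=\lim_{s\to0}\gamma .\tag{7}$$
So $|\zeta|^2$ is of order $d$. Since $\zeta$ lives on the common alternatives, $|p-q|$ is at least of order $\varepsilon\sqrt d\approx d/\sqrt{Nr}$.

## 5 Discussion

### 5.1 Equilibrium Learning

**Abe, Sakamoto, and Iwasaki (2022)** prove that relative entropy decays exponentially along the deterministic replicator-mutator dynamics of a zero-sum game. In our notation their rate is $r/\theta$. Proposition 1 obtains this time scale for the finite urn, where one unit of time corresponds to $N$ rounds. The dissipation term $W$ in Appendix B is a discrete version of one that appears in their work and in that of Brandl and Brandt.

**Fiegel et al. (2026)** obtain a last-iterate error of $\tilde O(n^{-1/4})$ under bandit feedback by mirror descent with a logarithmic barrier. Equation (3) shows that mutation also acts as such a barrier, and Remark 2 gives the same exponent for an urn tuned to the target accuracy. Their algorithm updates real-valued strategies, and their bounds do not concern urn size.

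Equation (3) also describes the central path of a self-dual linear program. Convergence of central paths to an analytic center, with an error linear in the barrier parameter, is known (McLinden, 1980; Güler, 1994). Lemma 2 is an instance of this fact, and we prove it only for completeness.

### 5.2 Evolutionary Game Theory

**Bauer, Broom, and Alonso (2019)** study rest points of deterministic dynamics as mutation vanishes. **Benaïm and Weibull (2003)** approximate finite populations by a fixed differential equation. The proof of Brandl and Brandt takes a similar route, letting $N\to\infty$ with $r$ fixed.

Critical mutation rates of order $1/N$ were found by **Traulsen, Claussen, and Hauert (2006)** for neutral evolution and by **Ifti and Bergersen (2004)** for three cyclically competing species. Brandl and Brandt remark that $r$ must not be too small relative to $1/N$. Theorem 3 proves that this is the threshold for every profile without a Condorcet winner.

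| | Profiles | Urn size | Rounds |
|---|---|---|---|
| Brandl and Brandt, Theorem 1 | all | unspecified | unspecified |
| Brandl and Brandt, Section 4 | Condorcet winner | explicit | unspecified |
| Theorem 1 | all | $O\big(d(d+\log\frac1\tau)/(r\delta^2)\big)$ | $\tilde O(dN/r)$ |
| Theorem 2 | worst case | $\Omega\big(d(d+\log\frac1\tau)/(r\delta^2)\big)$ | n/a |

For a fixed profile with a Condorcet winner, the specialized bound of Brandl and Brandt is of smaller order than $N_0$.

# APPENDIX: Proofs

Appendix A locates the rest point $p^{(r)}$. Appendix B bounds the fluctuations around it and proves Theorem 1. Appendix C proves Theorem 2 by taking two limits, first $\varepsilon\to0$ and then $s\to0$. Appendix D proves Theorem 3. Auxiliary notation is local to each part.

In terms of the ball counts $x=Np$, equation (1) reads $P=I+(1-r)N^{-2}L$, where
$$LF(x)=\sum_{i\ne j}x_j\big((1+A_{ij})x_i+a\big)\big(F(x+e_i-e_j)-F(x)\big).\tag{8}$$
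We write $\pi(F)$ for the mean of $F$ under $\pi$. Stationarity gives $\pi(LF)=0$ for all $F$.

## A Properties of the Rest Point

The first lemma and its proof are essentially those of Brandl and Brandt (2024, Lemma 1).

**Lemma 1.** *For admissible $A$, the field $f$ has a unique zero $q\in\Delta$. It is positive, is characterized by (3), depends continuously on $A$, and satisfies $\mu/q_i\le\frac32$.*

*Proof.* We have $\sum_if_i=0$ and $f_i(p)\ge-2p_i$. So $p\mapsto p+f(p)/2$ maps $\Delta$ to itself and has a fixed point by Brouwer's theorem. Zeros of $f$ are positive because $f_i(p)>0$ when $p_i=0$. Dividing (2) by $p_i$ gives (3).

Two zeros $p,q$ satisfy
$$0=(p-q)\cdot A(p-q)=\mu\sum_i\frac{(p_i-q_i)^2}{p_iq_i},$$
so they coincide. Uniqueness and compactness give continuity. Finally, $\mu/q_i=\mu d-(Aq)_i\le\frac32$. ∎

**Lemma 2.** *For each profile there is $K\ge 1$ such that $|p^{(r)}-p^*|\le Kr$ for all $r\in(0,\frac12]$.*

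*Proof.* Let $B$ be the support of $p^*$, let $t(p)=p-Ap$, and let $t^*=t(p^*)>0$. Since $p^*\cdot Ap^*=0$, the lottery $p^*$ lies in the affine space
$$\mathcal E=\{p\in\mathbb R^d:\ \mathbf 1\cdot p=1,\ \ (Ap)_i=0\text{ for }i\in B,\ \ p_i=0\text{ for }i\notin B\}.$$
All points of $\mathcal E$ near $p^*$ are maximal lotteries. The first-order condition for $p^*$ therefore gives
$$\sum_it_i(p)/t_i^*=d\qquad\text{for all }p\in\mathcal E.\tag{9}$$

Let $q=p^{(r)}$ and $\sigma_i=\mu/q_i=\mu d-(Aq)_i$. Put $u_i=q_i$ for $i\in B$ and $u_i=\sigma_i$ otherwise. For $p\in\mathcal E$, skew-symmetry gives
$$\sum_it_i(p)/u_i=(p\cdot\sigma-q\cdot Ap)/\mu=d.\tag{10}$$
Taking $p=p^*$ and using Lemma 1 shows that $t_i^*/d\le u_i\le\frac32$. Hence $q_i=\mu/u_i=O(\mu)$ for $i\notin B$, and $(Aq)_i=\mu d-\mu/u_i=O(\mu)$ for $i\in B$. The implied constants depend only on $A$.

Thus $q$ satisfies the linear equations defining $\mathcal E$ up to $O(\mu)$. So some $p\in\mathcal E$ has $|p-q|=O(\mu)$, and then $|t(p)-u|=O(\mu)$. By (9) and (10),
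$$\sum_i(t_i(p)-t_i^*)(1/t_i^*-1/u_i)=0.$$
Equivalently,
$$\sum_i\frac{(u_i-t_i^*)^2}{u_it_i^*}=\sum_i\frac{(u_i-t_i(p))(u_i-t_i^*)}{u_it_i^*}.$$
The Cauchy–Schwarz inequality yields $|u-t^*|=O(\mu)$. Since $t_i^*=p_i^*$ on $B$, we obtain $|q-p^*|=O(\mu)=O(r)$. ∎

## B Properties of the Stochastic Process

Let $A$ be admissible and $q=p^{(r)}$. In Lemmas 3 and 4 we assume $a\ge8$, which implies $N\ge ad\ge8d$. Put
$$\lambda=\frac a{4\max_iq_i}=\frac{rN}{4(1-r)\theta},\qquad\eta=\frac\lambda N\le\frac14,$$
and
$$w(v)=\frac{v+\eta}{1+\eta},\qquad\ell(v)=\log\frac v{w(v)},\qquad\varphi(w)=w+\frac1w-2 .$$
The function $\ell$ is increasing and $\ell(1)=0$. Define $g_i:\mathbb N_0\to[0,\infty)$ by $g_i(\lfloor Nq_i\rfloor)=0$ and
$$g_i(k)-g_i(k-1)=\ell\Big(\frac k{Nq_i}\Big)=\log\frac{(1+\eta)k}{k+\lambda q_i}.$$
For a state $x$, let
$$\Psi=\sum_ig_i(x_i),\qquad F=e^\Psi,\qquad w_i=w\Big(\frac{x_i+1}{Nq_i}\Big),\qquad W=\sum_i\varphi(w_i).$$
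Up to a constant factor, $1/F$ is the Dirichlet-multinomial weight with parameters $1+\lambda q_i$. Such weights are the classical stationary laws of neutral Moran models.

**Lemma 3.** $LF\le\lambda F\,(7d-aW/4)$.

*Proof.* Let $N'=N+\lambda$ and $y=(x+\lambda q)/N'\in\Delta$, so that $q_iw_i=y_i+1/N'$. For $i\ne j$ and $x_j\ge1$,
$$x_j\Big(\frac{F(x+e_i-e_j)}{F(x)}-1\Big)=\frac{(x_j+\lambda q_j)(x_i+1)}{x_i+1+\lambda q_i}-x_j=\lambda\Big(q_j-\frac{y_j}{w_i}\Big).$$
The second equality holds for all $i,j$, and the middle expression is nonnegative if $x_j=0$ or $i=j$. Summing over all pairs therefore gives an upper bound. With $c_i=1+(Ay)_i\in[0,2]$,
$$\frac{LF}{\lambda F}\le\sum_{i,j}\big((1+A_{ij})x_i+a\big)\Big(q_j-\frac{y_j}{w_i}\Big)=N+ad+x\cdot Aq-\sum_i\frac{c_ix_i+a}{w_i}.\tag{11}$$

Using $1/w_i=\varphi(w_i)+2-w_i$ and $q_iw_i\ge y_i$, we get
$$\frac{x_i}{w_i}=N'q_i-\frac{\lambda q_i+1}{w_i}\ge(N-\lambda)q_i+\lambda y_i-\lambda q_i\varphi(w_i)-\frac1{w_i}.$$
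Skew-symmetry gives
$$\sum_ic_iy_i=1,\qquad\sum_ic_iq_i=1-y\cdot Aq,\qquad x\cdot Aq=N'\,y\cdot Aq.$$
Insert these into (11) and use $c_i\le2$ and $\lambda q_i\le a/4$:
$$\frac{LF}{\lambda F}\le ad+2N\,y\cdot Aq+\frac a2W-(a-2)\sum_i\frac1{w_i}.$$
By (3) and Lemma 1,
$$2N\,y\cdot Aq=a\Big(d-\sum_iw_i\Big)+\sum_i\frac a{N'q_i}\le a\Big(d-\sum_iw_i\Big)+3d.$$
Hence $LF/(\lambda F)\le-\frac a2W+3d+2\sum_i1/w_i$. The claim follows from $\sum_i1/w_i\le W+2d$ and $a\ge8$. ∎

The next lemma compares $\Psi$ with $W$ and with the distance to $q$.

**Lemma 4.** *In every state $x=Np$,*

(i) $\Psi\le d+\frac34aW$,

(ii) $\Psi\le\lambda\log(11\theta/r)$,

(iii) $|p-q|\le d/N+3\sqrt{\Psi/\lambda}$.

*Proof.* Let $I(v)=\int_1^v\ell(u)\,du=v\log(v/w)-\eta\log w$, where $w=w(v)$. We claim that
$$\eta(\sqrt w-1)^2\le I(v)\le\eta(1+\eta)\varphi(w).\tag{12}$$
For the upper bound, $\log u\le u-1$ gives
$$I(v)\le\frac{v^2+\eta}{w}-(1+\eta)w=\eta(1+\eta)\varphi(w).$$
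For the lower bound, $I''(v)=\eta/(v(v+\eta))\ge\eta/(v+\eta)^2$. Integrating twice from $1$ gives $I(v)\ge\eta(w-1-\log w)\ge\eta(\sqrt w-1)^2$.

Fix $i$, and write $t=Nq_i$ and $v=(x_i+1)/t$. Note that $t\eta=\lambda q_i$. In each part we compare a sum with an integral of the monotone function $\ell$.

(i) If $x_i\ge\lfloor t\rfloor$, then $g_i(x_i)\le tI(v)$. Otherwise $g_i(x_i)\le tI(v)+|\ell(v)|$, and $|\ell(v)|\le\log(1+\eta/v)$. This extra term is at most $1$ if $v\ge\eta$. If $v<\eta$, then $w_i\le\frac25$ and $\varphi(w_i)\ge\frac9{10}$, so the extra term is at most $\eta/v\le\lambda q_i\le\frac{10}9\lambda q_i\varphi(w_i)$. In all cases, (12) gives
$$g_i(x_i)\le1+3\lambda q_i\varphi(w_i).$$
Sum over $i$ and use $\lambda q_i\le a/4$.

(ii) If $x_i\ge\lfloor t\rfloor$, then $g_i(x_i)\le\eta x_i$ because $\ell\le\eta$. Otherwise $g_i(x_i)\le tI(0)=\lambda q_i\log(1+1/\eta)$. So $\Psi\le\lambda(1+\log(1+1/\eta))$. Now use $1+1/\eta\le4\theta/r$ and $4e<11$.

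(iii) Let $x_i'$ be the point of $[x_i,x_i+1]$ closest to $t$, and let $\omega_i=w(x_i'/t)$. Then
$$g_i(x_i)\ge tI(x_i'/t)\ge\lambda q_i(\sqrt{\omega_i}-1)^2.$$
Also $\sum_iq_i\omega_i\le1+d/N\le\frac98$, so $\sum_iq_i(\sqrt{\omega_i}+1)^2\le\frac{17}4$. By Cauchy–Schwarz,
$$|x'/N-q|=(1+\eta)\sum_iq_i|\omega_i-1|\le\tfrac54\sqrt{\tfrac{17}4}\sqrt{\Psi/\lambda}\le3\sqrt{\Psi/\lambda}.$$
Finally, $|p-x'/N|\le d/N$. ∎

*Proof of Proposition 1.* The bound is trivial unless $Nr\delta^2>128\cdot22\,\theta d$. We may thus assume $a\ge8$ and $\delta\ge4d/N$.

Lemmas 3 and 4(i) give $LF\le\frac\lambda3F(22d-\Psi)$. That is,
$$PF\le F+\kappa F(22d-\log F),\qquad\kappa=\frac{(1-r)\lambda}{3N^2}=\frac r{12\theta N}.$$
Let $M_n$ be the expected value of $F$ in round $n$. Convexity of $u\log u$ gives $M_{n+1}\le M_n(1+\kappa(22d-\log M_n))$, and hence
$$\log M_{n+1}-22d\le(1-\kappa)(\log M_n-22d).$$
By Lemma 4(ii),
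$$\log M_n\le22d+e^{-\kappa n}\lambda\log(11\theta/r).$$
For $n$ as in the statement, this is at most $22d+\lambda\delta^2/32$.

By Lemma 4(iii), $|p-q|>\delta$ implies $\Psi>\lambda\delta^2/16$. Markov's inequality bounds the probability of this event by $\exp(22d-\lambda\delta^2/32)$. Since $\lambda\ge rN/(4\theta)$, the claim follows. Letting $n\to\infty$ gives the bound for $\pi$. ∎

*Proof of Theorem 1.* The statement about $K$ is Lemma 2. Apply Proposition 1 with $\delta/2$ in place of $\delta$ and use $\theta\le d$. This gives the claim for $n\ge n_0$ and the same bound under $\pi$. The ergodic theorem gives the almost sure statement. ∎

## C The Lower Bound

We use the construction of Section 4. For fixed $s$, a *limit law* is a weak limit of the stationary laws of $z$ along a sequence $(N,r)$ with $\varepsilon\to0$ and $r/\varepsilon\to0$.

Let $\mathcal F$ be the class of smooth functions on $\mathcal T$ whose derivatives of all orders grow at most polynomially. Call $F$ *invariant* if $F\circ e^{tS}=F$ for all $t$. Let $\bar{\mathcal A}$ be the sum of $\nabla^2$ and the derivative along the vector field (6).

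The next lemma follows the method of resonant averaging (see Kuksin and Maiocchi, 2018). We prove what is needed directly.

**Lemma 5.** *Every sequence with $\varepsilon\to0$ and $r/\varepsilon\to0$ has a subsequence along which the stationary law of $z$ converges. Every limit law $\nu$ has finite moments and is preserved by $e^{tS}$. It satisfies $\nu(\bar{\mathcal A}F)=0$ for all invariant $F\in\mathcal F$ that depend only on $(\alpha,\beta,\zeta)$.*

*Proof.* Proposition 1 gives $\pi(|p-q|>\varepsilon u)\le\exp(22d-u^2/256)$ for $u>0$. As $q$ is fixed, each moment of $z$ is bounded along the sequence. This gives tightness, and it lets us pass to the limit in the means of functions in $\mathcal F$.

*Expansion of the generator.* From (8) and (4),
$$\frac{Lp_i}a=\frac{p_i(Ap)_i}\mu+1-dp_i,\qquad\frac{(Ap)_i}\mu=\frac{G(Sz)_i}{\sqrt{q_i}}+b_i+\varepsilon\sum_j\frac{z_j}{\sqrt{q_j}}.$$
Substituting $p_i=q_i+\varepsilon\sqrt{q_i}z_i$ yields
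$$\frac{Lz}a=\frac G\varepsilon Sz+GQ(z)-\Pi\Gamma z+\varepsilon z\sum_j\frac{z_j}{\sqrt{q_j}}.$$

The jumps of $z$ are $D^{-1}(e_i-e_j)/(N\varepsilon)$. In the second-order Taylor term of $LF/a$, the contributions of $A_{ij}$ and $A_{ji}$ cancel. The coefficient matrix of the Hessian is therefore
$$D^{-1}(\operatorname{diag}p-pp^\intercal)D^{-1}+O(\mu)=\Pi+O(\varepsilon\|z\|+\mu).$$
The total rate in (8) is at most $3N^2$. So the third-order remainder is at most a constant times $1/(N\varepsilon)=2\mu\varepsilon$ times a polynomial in $\|z\|$. For $F\in\mathcal F$, we conclude that
$$0=\frac G\varepsilon\,\pi(Sz\cdot\nabla F)+\pi(\mathcal AF)+o(1).\tag{13}$$

Multiplying (13) by $\varepsilon$ gives $\nu(Sz\cdot\nabla F)=0$. Applied to $F\circ e^{tS}$, this shows that $e^{tS}$ preserves $\nu$. For invariant $F$, the first term of (13) vanishes, so $\nu(\mathcal AF)=0$. Since $e^{tS}$ is orthogonal and preserves both $F$ and $\nu$, we may replace the drift $B(z)=GQ(z)-\Pi\Gamma z$ in this identity by
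$$\frac1{2\pi}\int_0^{2\pi}e^{-tS}B(e^{tS}z)\,dt.$$

*The averaged drift.* Expand $z$ in the eigenvectors of $S$. Their frequencies lie in $\{0,\pm1,\pm3,\pm4,\pm9\}$. In a component of frequency $\omega$, averaging retains exactly the monomials of total frequency $\omega$.

For the linear part, we compute
$$\bar u_l\cdot\Gamma u_j=\frac{\mathbf 1_{l=j}}s,\qquad\bar v_l\cdot\Gamma v_j=\frac{2\cdot\mathbf 1_{l=j}}s,\qquad\bar h\cdot\Gamma h=\gamma.$$
The last equality uses $\mathbf f_3\cdot\Gamma\mathbf f_3=13/(6s)$.

For the quadratic part, let $T(x,y,z)=\sum_ix_iy_iz_i/\sqrt{q_i}$, so that $x\cdot Q(z)=T(x,z,Sz)$. The only ways of writing $4$, $3$, and $1$ as sums of two nonzero frequencies are
$$4=3+1,\qquad3=4-1,\qquad1=4-3.$$
Decompositions involving frequency $0$ contribute nothing. Indeed, $q$ and all eigenvectors of nonzero frequency are constant on $I_5$, so $T$ vanishes on two such eigenvectors and an element of $\mathcal Z$. Finally,
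$$T(\bar u_l,v_j,h)=\mathbf 1_{l=j}\,\frac{\sqrt3}4\sqrt{\frac s{12m}}\;\frac{1+5}{\sqrt{2s}}=\mathbf 1_{l=j}\,\frac3{\sqrt{32m}}=\frac{\mathbf 1_{l=j}}{Gs}.$$
The coefficients $T(\bar v_j,u_l,\bar h)$ and $T(\bar h,u_l,\bar v_j)$ are conjugates of this real number. Each pair of modes occurs in both orders in $T(x,z,Sz)$, which produces the factors $4\mathrm i$, $3\mathrm i$, and $\mathrm i$. This gives (6). ∎

We next eliminate the strongly damped modes, as is customary in laser theory.

**Lemma 6.** *Let $s\to0$ along a sequence, and choose any limit law $\nu_s$ for each $s$. Then the law of $|\zeta|^2$ under $\nu_s$ converges weakly to the law with density proportional to (7).*

*Proof.* Let $Z=\sum_l\alpha_l\bar\beta_l$, and consider the invariant polynomials
$$H=|\zeta|^2,\qquad U=\frac1s\sum_l|\alpha_l|^2,\qquad V=\frac1s\sum_l|\beta_l|^2,\qquad Y=\frac1s\operatorname{Re}(\mathrm i\bar\zeta Z).$$
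Then $|Z|^2\le s^2UV$ and $Y^2\le HUV$. The function $H$ is half the squared length of the projection of $z$ onto a plane. Hence $\nabla^2H=2$ and $\|\nabla H\|^2=2H$, and likewise for $|\alpha_l|^2$ and $|\beta_l|^2$. Also $\nabla^2Y=0$. From (6),
$$\begin{aligned}
\bar{\mathcal A}H&=2(1-\gamma H+Y),\\
s\bar{\mathcal A}U&=2(k-U-4Y),\\
s\bar{\mathcal A}V&=2(k-2V+3Y),\\
s\bar{\mathcal A}Y&=H(3U-4V)-3Y+|Z|^2/s-\gamma sY.
\end{aligned}\tag{14}$$

*Moments.* Suppose that $J\ge0$ is a linear combination of $H,U,V$ with
$$\bar{\mathcal A}J\le\rho(14k-2J)\qquad\text{and}\qquad\|\nabla J\|^2\le8\rho J$$
for some $\rho>0$. Then $\nu_s(\bar{\mathcal A}J^j)=0$ gives
$$2\nu_s(J^j)\le(14k+8(j-1))\,\nu_s(J^{j-1})\qquad(j\ge1).$$
By (14), this applies to $J=3U+4V$ with $\rho=1/s$, and to $J=H+sU+sV$ with $\rho=1$. So each moment of $H,U,V,Y$ is bounded uniformly in $s$.

*Elimination.* Let $\chi$ be smooth and compactly supported on $[0,\infty)$, where $\chi(0)\neq0$ is allowed. For $J\in\{U,V,Y\}$,
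$$\bar{\mathcal A}\big(s\chi(H)J\big)=\chi(H)\,s\bar{\mathcal A}J+sJ\,\bar{\mathcal A}\chi(H)+2s\chi'(H)\nabla H\cdot\nabla J.$$
Here $\nabla H\cdot\nabla J$ equals $0$, $0$, and $Y$, respectively. By the moment bounds, the last two terms have mean $O(s)$. So do $|Z|^2/s$ and $\gamma sY$. Hence each of
$$\chi(H)(k-U-4Y),\qquad\chi(H)(k-2V+3Y),\qquad\chi(H)\big(H(3U-4V)-3Y\big)$$
has mean $O(s)$.

Replace $\chi(H)$ by $3H\chi(H)$ in the first expression and by $-2H\chi(H)$ in the second, and add all three. This gives
$$\nu_s\big(\chi(H)(kH-(3+18H)Y)\big)=O(s).$$
Replacing $\chi(H)$ by $\chi(H)/(3+18H)$, we get
$$\nu_s(\chi(H)Y)=\nu_s\Big(\chi(H)\frac{kH}{3+18H}\Big)+O(s).$$
On the other hand, Lemma 5 applied to an antiderivative of $\chi$, evaluated at $H$, gives
$$\nu_s\big(H\chi'(H)+(1-\gamma H+Y)\chi(H)\big)=0.$$

*The limit.* The laws of $H$ are tight. By the last two displays, every limit point $\varrho$ satisfies
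$$\int\Big[x\chi'(x)+\Big(1-\gamma_0x+\frac{kx}{3+18x}\Big)\chi(x)\Big]\varrho(dx)=0.\tag{15}$$
On $(0,\infty)$, this is the distributional equation $\varrho'=(\frac k{3+18x}-\gamma_0)\varrho$. Its solutions are the multiples of (7). Integration by parts shows that (7) satisfies (15) also when $\chi(0)\ne0$. An atom at $0$ would contribute $\varrho(\{0\})\chi(0)$ to (15), so there is none. This determines $\varrho$. ∎

*Proof of Theorem 2.* Fix $d\ge9$ and $\tau\le\frac14$.

*Step 1: the tail of (7).* Let $\varrho$ be the law in Lemma 6, and put
$$t_1=\tfrac19\log(1/\tau),\qquad t_2=\tfrac k{288}-\tfrac1{12},\qquad t=\max\{t_1,t_2\}.$$
Since $\gamma_0\le8$, the density at $x+t_1$ is at least $e^{-8t_1}$ times the density at $x$. So $\varrho((t_1,\infty))\ge\tau^{8/9}>\tau$. If $t_2>0$, the density is nondecreasing on $[0,2t_2]$, so $\varrho((t_2,\infty))\ge\frac12>\tau$. By Lemma 6, for all sufficiently small $s$,
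$$\nu(|\zeta|^2>t)>\tau\qquad\text{for every limit law }\nu.\tag{16}$$

Because $t_1>\frac1{12}$, we have $t\ge(t_1+t_2)/2\ge k/576$. Together with $t\ge t_1$ and $k\ge d/12$, this shows that $t$ is at least an absolute constant times $d+\log(1/\tau)$. We choose
$$N=\Big\lceil\frac{td}{50\,r\delta^2}\Big\rceil .$$
Then $\varepsilon\le\delta\sqrt{50/t}$, and $\delta/\varepsilon\to\sqrt{t/50}$ as $\delta,r\to0$.

*Step 2: a nearby maximal lottery.* The vector $Db$ lies in $\mathcal U$, where $S$ has an inverse of norm $1$. Let $y\in\mathcal U$ solve $Sy=-Db$, and put $\hat p=q+(\varepsilon/G)Dy$. Then $\mathbf 1\cdot\hat p=1$ and $b\cdot\hat p=-(\varepsilon/G)\,Sy\cdot y=0$. Hence (4) gives $A\hat p=0$.

Moreover, $\|Db\|^2=\sum_i1/q_i-d^2=O(1/s)$, so
$$|\hat p-q|\le(\varepsilon/G)\|Db\|=O(\varepsilon\sqrt s),$$
with constants depending only on $d$. Fix $s$, depending only on $d$ and $\tau$, so small that (16) holds and $|\hat p-q|\le\delta/4$. For small $\delta$, the vector $\hat p$ is a positive lottery.

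*Step 3: no ball has probability $1-\tau$.* We claim that, for small enough $\delta_0$, every ball of radius $\delta$ has $\pi$-probability less than $1-\tau$ under the matrix (4). Otherwise there are counterexamples with $\delta\to0$ and $r/\delta\to0$. Along a subsequence, the law of $z$ converges to a limit law $\nu$.

The construction gives $|h_i|/\sqrt{q_i}\le3$ for all $i$. So $\zeta$ maps a ball of radius $\delta$ into a disc of radius $3\delta/\varepsilon$. The centers of these discs are bounded by tightness. Passing to a further subsequence, we find a closed disc of radius $3\sqrt{t/50}$ that contains $\zeta$ with $\nu$-probability at least $1-\tau>\frac12$.

The map $e^{\pi S}$ preserves $\nu$ and sends $\zeta$ to $-\zeta$. The disc therefore meets its reflection in the origin, and by convexity it contains the origin. Thus $\nu(|\zeta|^2\le36t/50)\ge1-\tau$, contradicting (16).

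*Step 4: from matrices to profiles.* We first note that $\ker A=\mathbb R\hat p+\mathcal Z$. Clearly $A\mathcal Z=0$. Conversely, if $Av=0$ and $\mathbf 1\cdot v=0$, then $\mu\,b\cdot v=-q\cdot Av=0$. So $SD^{-1}v=0$ with $D^{-1}v\in\mathcal T$, which means $v\in\mathcal Z$.

Approximate $\hat p$ by a positive rational lottery $p'$ that is constant on $I_5$. Approximate $A$ by a rational skew-symmetric matrix $A''$ with $A''\mathcal Z=0$. Put
$$A'=(I-\mathbf 1p'^{\intercal})A''(I-p'\mathbf 1^{\intercal}).$$
This matrix is rational and skew-symmetric, annihilates $p'$ and $\mathcal Z$, and can be made arbitrarily close to $A$. Rank does not drop under small perturbations, so $\ker A'=\mathbb Rp'+\mathcal Z$.

Since $p'$ is positive and $A'p'=0$, every maximal lottery of $A'$ lies in $\ker A'$. The maximal lotteries thus form the set $(p'+\mathcal Z)\cap\Delta$. By the inequality of arithmetic and geometric means, the central one is $p'$.

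For fixed $N$ and $r$, both $p^{(r)}$ and $\pi$ depend continuously on the matrix, and there are only finitely many sets of states. Both conclusions of the theorem therefore hold for $A'$ when it is close enough to $A$.

For small $\delta_0$, we may assume $\sum_{i<j}|A'_{ij}|\le1$. The construction of McGarvey (1953) then realizes $A'$ by linear orders. Two voters with rankings $(i,j,\text{rest})$ and $(\text{rest reversed},i,j)$ produce margin $1$ on $(i,j)$ and $0$ on all other pairs of alternatives. Two opposite rankings produce the zero matrix. The matrix $A'$ is a rational convex combination of such matrices. ∎

## D The Threshold for the Mutation Rate

*Proof of Theorem 3.* Part 1 follows from Proposition 1 and Lemma 2.

For part 2, let $\bar p$ be the non-degenerate maximal lottery at which $\pi$ concentrates. Suppose that $Nr$ is bounded along a subsequence, and restrict attention to it. For smooth $F$, Taylor expansion of (1) gives, uniformly on $\Delta^{(N)}$,
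$$N^2(PF-F)=N\,\nabla F\cdot f+\mathcal WF+O(r+1/N),\qquad\mathcal WF=\frac12\sum_{i\ne j}p_ip_j(\partial_i-\partial_j)^2F.$$
By stationarity,
$$N\pi(\nabla F\cdot f)\to-\mathcal WF(\bar p).\tag{17}$$

Let $B$ be the support of $\bar p$, let $\sigma=-A\bar p\ge0$, and let $J=\{j:\sigma_j>0\}$. The sets $B$ and $J$ are disjoint because $\bar p\cdot\sigma=0$. Put
$$M(p)=\sum_{j\in J}p_j,\qquad\Phi(p)=\sum_{i\in B}\bar p_i\log\frac{\bar p_i}{p_i}.$$
On $\{\Phi\le3\}$, the coordinates in $B$ are bounded away from zero, and
$$\nabla\Phi\cdot f=-2(1-r)\,\sigma\cdot p+r-\frac rd\sum_{i\in B}\frac{\bar p_i}{p_i}.\tag{18}$$

We first control the alternatives in $J$. Apply (17) to $F=g(\Phi)$, where $g$ is smooth, nondecreasing, and constant on $[3,\infty)$. This function extends smoothly to all of $\Delta$. Since $Nr$ is bounded, (18) gives
$$2(1-r)N\pi\big(g'(\Phi)\,\sigma\cdot p\big)=\mathcal WF(\bar p)+O\big(\pi(g'(\Phi))\big)+o(1).$$
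Note that $M$ is at most a constant times $\sigma\cdot p$. Choosing $g'=1$ on $[0,2]$ shows that $N\pi(M\mathbf 1_{\Phi\le2})$ is bounded. Choosing $g'=0$ near $0$ and $g'=1$ on $[v,2]$ shows that $N\pi(M\mathbf 1_{v\le\Phi\le2})\to0$ for every $v\in(0,2)$. With Pinsker's inequality $|p-\bar p|\le\sqrt{2\Phi}$, these two facts give
$$N\pi\big(|p-\bar p|\,M\,\mathbf 1_{\Phi\le2}\big)\to0.\tag{19}$$

Now let $V=\Phi-M$. We have $\sigma_j+(Ap)_j=(A(p-\bar p))_j$ and $\#B+\#J\le d$. Hence (2) and (18) give
$$\nabla V\cdot f\ge-2|p-\bar p|\,M-\frac rd\sum_{i\in B}\Big(\frac{\bar p_i}{p_i}-1\Big).$$
Take $F=g(V)$, where $g$ is smooth, $0\le g'\le1$, $g$ is the identity near $0$, and $g$ is constant on $[1,\infty)$. Wherever $g'(V)\ne0$, we have $\Phi\le2$. On that set, the last sum is bounded and continuous, and it vanishes at $\bar p$. Together with (19) and the boundedness of $Nr$, this yields
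$$\liminf N\pi(\nabla F\cdot f)\ge0.$$
However,
$$\mathcal WF(\bar p)=\frac12\sum_{i,j\in B,\ i\ne j}(\bar p_i+\bar p_j)=\#B-1>0,$$
which contradicts (17).

The final statement of the theorem follows because $p^*$ is non-degenerate when there is no Condorcet winner. ∎
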